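# Local Work, Optimal Progress: Tight Rates and Error Floors for AI Agent Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of AI agents can improve a shared solution block by block while a verifier decides which proposals to keep. Existing theory gives a linear rate up to an error floor. We improve both and determine how much further any coordinator could go. With $\kappa$ colors, search quality $q$ and error-bound constant $\mu$, we raise the rate of the protocol of Ilin and Richtárik from $\mu q/\kappa$ to about $\mu q/(\kappa-q)$, without new assumptions. For equal agents on a graph with a $\kappa$-clique, our bound is the exact minimax gap after every number of rounds, provided $(\kappa-\mu)q\ge1$. For arbitrary graphs and unequal agents, we obtain the rate $\mu/\chi_q$, where $\chi_q$ is a weighted fractional chromatic number. This can exceed the best known rate by a factor proportional to the team size. No protocol can improve it by more than a factor $2+O(\mu)$ or lower our floor. In particular, ProxSkip-type acceleration is impossible under these assumptions. Finally, corrections that mislead the agents only finitely often cost an additive number of rounds, and their errors at the proposals leave no floor.

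## 1 Introduction

When several agents edit one program or plan the routes of one fleet, each sees only part of the effect of its edits. Two repairs that work separately may fail together, and an agent's own tests may reward a change that harms the team. A coordinator with an exact verifier can prevent such damage, but every round of coordination takes time. How many rounds does a team need, and how good can its solution become?

Ilin and Richtárik (2026) study this question as block optimization. Agents search corrected local objectives, and the coordinator accepts the best of $\kappa$ color classes of a dependency graph $G$. Their main result (Theorem 2 there) bounds the gap $\Delta$ to the optimum by

$$
\mathbb E\Delta(x^K)\le \Phi_{\rm IR}+\Bigl(1-\frac{\mu q}{\kappa}\Bigr)^K\bigl(\Delta(x^0)-\Phi_{\rm IR}\bigr).\tag{1}
$$

Here $\mu$ is a block error-bound constant, $q$ is the search quality of the weakest agent, and the floor $\Phi_{\rm IR}$ comes from correction errors. In a model without such errors, Li, Demidovich and Richtárik (2026) replace $\kappa$ by the fractional chromatic number $\chi_f(G)$. They also show that no choice among one round's proposals can guarantee more than a fraction $1/\chi_f(G)$ of their gains.

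Tightness for one round does not settle the rate. A worst-case round may be impossible to repeat. A coordinator may also keep old proposals, search from speculative solutions, give weak agents more turns or supply control variates. We show that some of these possibilities help, and we bound what they can achieve together.

**Contributions.**

1. For the same algorithm and assumptions, we replace the geometric factor in (1) by an explicit sequence $r_K$ that is strictly smaller for all $K,\kappa\ge2$. We also replace the floor by $\Phi\le\Phi_{\rm IR}$ (Theorem 3).
2. We prove that this bound is exactly minimax for equal agents when $G$ has a $\kappa$-clique and $(\kappa-\mu)q\ge1$ (Theorem 9).
3. For every graph without isolated vertices and all agent qualities, we determine the optimal floor exactly and the optimal rate within a factor $2+O(\mu)$ (Theorems 4 and 8).
4. We remove the proposal errors from the floor when the correction learns from its mistakes (Theorem 10).
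5. We show that unlimited private work cannot reduce the $1/\mu$ dependence of the number of rounds. This answers the acceleration question of Ilin and Richtárik negatively under their assumptions. We also determine the optimal total number of searches up to a constant factor (Theorem 11).

### 1.1 Notation

We write $a_+=\max\{a,0\}$, use $v\sim b$ for adjacency in $G$, and let $|S|$ be the length of a union of intervals $S$. The solution $(x_{-b},u)$ is $x$ with block $b$ replaced by $u$. We set $0^0=1$.

## 2 Related work

**Verified collaboration.** Our model, assumptions and Lemma 1 come from Ilin and Richtárik (2026). The closest later work is Li et al. (2026), whose Theorem 5 gives the rate $\mu q/\chi_f(G)$ when each block has its own agent. Fractional merging is their idea. Their one-round lower bound combines optimal dual weights with edge penalties, and we use this device inside a construction that lasts for many rounds. To our knowledge, no lower bound against general protocols was known in this model.

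**Coordinate descent.** Weighting agents by inverse quality is an analogue of importance sampling (Nesterov, 2012). Nutini et al. (2015) speed up greedy coordinate descent by observing that an exactly optimized coordinate is not selected twice in a row. Theorem 3 develops this observation for color classes, inexact random search and erroneous scores.

**Lower bounds.** Hard instances that reveal one piece of a hidden chain per round are standard in parallel optimization (Nemirovski, 1994; Woodworth et al., 2018). Brânzei and Li (2022) study local search with few rounds. Yue et al. (2023) rule out acceleration for smooth functions under the Polyak–Łojasiewicz condition, a continuous relative of the block error bound. Our construction must respect a prescribed dependency graph and satisfy the error bound at every point.

**Corrections.** ProxSkip uses control variates to reduce communication to the square root of the condition number (Mishchenko et al., 2022). Section 6 draws instead on constraint generation (Dantzig et al., 1954) and optimism (Brafman and Tennenholtz, 2002).

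## 3 Model and protocols

This section recalls the task, introduces the graph parameter that governs the rate, and states the merge rules.

### 3.1 Task and corrected objectives

The team minimizes $F:\mathcal X_1\times\dots\times\mathcal X_m\to\mathbb R$ over finite sets, and agent $b$ controls block $x_b$. Let $F^*$ be the minimum and put

$$
\Delta(x)=F(x)-F^*,\qquad f_b(u;x)=F(x_{-b},u)-F(x),\qquad D_b(x)=-\min_u f_b(u;x).
$$

At a *base* $x$, agent $b$ searches a *corrected objective* $\widehat f_b(\cdot\,;x)$, the change in its local objective plus a correction. This function is *anchored*: $\widehat f_b(x_b;x)=0$. Its minimum is $\widehat f_b^*$, and $\widehat f_b-f_b$ is the correction error. The agent returns a proposal $U_b$ with $\widehat f_b(U_b;x)\le0$. The verifier computes the *gain* $g_b=(-f_b(U_b;x))_+$.

### 3.2 Colorings and weighted covers

The loss is a sum of factors, each depending on a clique of a known graph $G$. An isolated block is a separate problem, so we assume that $G$ has no isolated vertex. A factor meets an independent set $I$ in at most one block. Accepting the improving proposals in $I$ therefore lowers $F$ by exactly $\sum_{b\in I}g_b$.

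Agent $b$ has a quality $q_b\in(0,1]$, defined in Assumption 2, and $q=\min_bq_b$. A *cover* gives weights $\lambda_I\ge0$ to the independent sets so that $\sum_{I\ni b}\lambda_I=1/q_b$ for all $b$. Let $\chi_q$ be the least total weight of a cover. Subsets of independent sets are independent, so relaxing these equalities to "$\ge$" does not change the minimum. Linear programming duality gives

$$
\chi_q=\max\Bigl\{\sum_b\frac{z_b}{q_b}:\ z\ge0,\ \sum_{b\in I}z_b\le1\text{ for all independent }I\Bigr\}.\tag{2}
$$

We have $1+1/q\le\chi_q\le\chi_f(G)/q$. The first inequality holds because the weakest agent has a neighbor.

### 3.3 Three merge rules

Fix a proper coloring with classes $\mathcal C_1,\dots,\mathcal C_\kappa$ and an optimal cover $\lambda$. In epoch $k$, agents search from $x^k$, their proposals are verified, and the improving proposals of one independent set are accepted. We consider three rules.

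- **Best color.** All agents search, and the class with the largest total gain is accepted. This is Algorithm 1 of Ilin and Richtárik (2026).
- **Best set.** All agents search, and the set with the largest total gain among those with $\lambda_I>0$ is accepted.
- **Sampled set.** A set $I$ is drawn with probability $\lambda_I/\chi_q$. Only its agents search, and $I$ is accepted.

None of these rules ever increases $F$.

## 4 Faster convergence and a lower floor

We use the three assumptions behind (1), required at every reached base. The history $\mathcal H$ contains everything determined before the searches, including the sampled set if there is one.

**Assumption 1 (Correction accuracy).** For some minimizer $u_b^*$ of $f_b(\cdot\,;x)$,

$$
|\widehat f_b(u_b^*;x)-f_b(u_b^*;x)|\le\delta_b^*,\qquad \mathbb E\bigl[|\widehat f_b(U_b;x)-f_b(U_b;x)|\bigm|\mathcal H\bigr]\le\delta_b^U .
$$

**Assumption 2 (Search quality).** $\mathbb E[\widehat f_b(U_b;x)\mid\mathcal H]\le q_b\widehat f_b^*$.

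For $H$ private steps with contraction parameter $\rho_b$, this is the original assumption with $q_b=1-(1-\rho_b)^H$.

**Assumption 3 (Block error bound).** $\sum_bD_b(x)\ge\mu\Delta(x)$, where $\mu\in(0,1]$.

Define

$$
e_b=\delta_b^*+\frac{\delta_b^U}{q_b},\qquad \Phi=\frac1\mu\sum_be_b .
$$

The floor in (1) is $\Phi_{\rm IR}=\mu^{-1}\sum_b(q_b/q)e_b\ge\Phi$. We take $x^0$ deterministic with $\Delta_0=\Delta(x^0)>\Phi$, since otherwise the gap never exceeds $\Phi$. Assumption 3 can be written as

$$
\sum_b(D_b(x)-e_b)\ge\mu(\Delta(x)-\Phi).\tag{3}
$$

**Lemma 1 (Expected gain; Ilin and Richtárik, 2026).** *Under Assumptions 1 and 2, $\mathbb E[g_b\mid\mathcal H]\ge q_b(D_b(x)-e_b)_+$.*

*Proof.* Evaluating at $u_b^*$ gives $\widehat f_b^*\le-D_b+\delta_b^*$. Hence $\mathbb E[f_b(U_b;x)\mid\mathcal H]\le q_b\widehat f_b^*+\delta_b^U\le-q_b(D_b-e_b)$. Now use $g_b\ge-f_b(U_b;x)$ and $g_b\ge0$. ∎

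**The worst round cannot be repeated.** The factor $1/\kappa$ is tight when the available improvement is spread evenly over the colors. After a merge, however, the accepted color has spent part of its share, and the error bound forces the other colors to offer more. This leads to a recurrence with two terms. Set $r_0=1$, $r_1=1-\mu q/\kappa$ and

$$
(\kappa-1)r_{k+1}=(\kappa-2+q-\mu q)\,r_k+(1-q)\,r_{k-1},\qquad k\ge1.\tag{4}
$$

The coefficients are nonnegative because $\kappa\ge2$.

**Lemma 2 (The sequence $r_k$).** *Define $p_k$ by $r_{k+1}=(1-q)r_k+qp_k$, and let $p_{-1}=p_0$. Both sequences are nonnegative and nonincreasing, $p_k\le r_k$, and*

$$
(\kappa-1)p_k+p_{k-1}=(\kappa-\mu)r_k\qquad(k\ge0).\tag{5}
$$

*Moreover, $r_K<(1-\mu q/\kappa)^K$ for all $K\ge2$.*

*Proof.* We have $p_0=1-\mu/\kappa$, which gives (5) for $k=0$. For $k\ge1$, (5) is a rearrangement of (4). In particular, $p_1=(1-\mu q/(\kappa-1))p_0$, so $0\le p_1<p_0=p_{-1}$.

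The sequence $p_k$ satisfies (4) for $k\ge1$ by linearity, and for $k=0$ by this formula. By induction, $p_k$ and $p_{k-1}-p_k$ are nonnegative. Then (5) gives $0\le p_k\le(1-\mu/\kappa)r_k$, and so $r_{k+1}\le(1-\mu q/\kappa)r_k$. The last inequality is strict for $k=1$. ∎

**Theorem 3 (Convergence of the best-color rule).** *Under Assumptions 1–3, the best-color rule satisfies, for every $K\ge0$,*

$$
\boxed{\mathbb E\Delta(x^K)\le\Phi+r_K(\Delta_0-\Phi).}\tag{6}
$$

*Proof.* Put $Z_j(x)=\sum_{b\in\mathcal C_j}(D_b(x)-e_b)$, $\bar Z_k=\max_jZ_j(x^k)$ and $\Gamma_k=F(x^k)-F(x^{k+1})$. The decrease $\Gamma_k$ is at least the total gain of each color, so Lemma 1 gives

$$
\mathbb E\Gamma_k\ge q\,\mathbb E\bar Z_k.\tag{7}
$$

Let $k\ge1$, let $j$ be the color accepted in epoch $k-1$, and let $b\in\mathcal C_j$. No neighbor of $b$ changed in that epoch, so $F(x^k_{-b},\cdot)$ and $F(x^{k-1}_{-b},\cdot)$ differ by a constant. Hence $D_b(x^k)=D_b(x^{k-1})-g_b$. Summing over $\mathcal C_j$ gives $Z_j(x^k)\le\bar Z_{k-1}-\Gamma_{k-1}$. Each other color has $Z_i(x^k)\le\bar Z_k$, so (3) yields

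$$
\mu(\Delta(x^k)-\Phi)\le(\kappa-1)\bar Z_k+\bar Z_{k-1}-\Gamma_{k-1}.
$$

Write $y_k=\mathbb E\Delta(x^k)-\Phi$, so that $\mathbb E\Gamma_k=y_k-y_{k+1}$. Taking expectations and using (7),

$$
\mu q\,y_k\le(\kappa-1)(y_k-y_{k+1})+(1-q)(y_{k-1}-y_k).
$$

Thus $y_k$ satisfies (4) with "$\le$". Also $\mu y_0\le\kappa\bar Z_0$ by (3), so (7) gives $y_1\le r_1y_0$. The coefficients of (4) are nonnegative, and induction proves $y_K\le r_Ky_0$. ∎

The larger characteristic root of (4) is $1-\mu q/(\kappa-q)+O(\mu^2)$. For exact search,

$$
r_K=\Bigl(1-\frac\mu\kappa\Bigr)\Bigl(1-\frac{\mu}{\kappa-1}\Bigr)^{K-1}\qquad(q=1,\ K\ge1).\tag{8}
$$

Whenever $\kappa=\chi_f(G)$, as for optimally colored perfect graphs, Theorem 3 also beats the rate $\mu q/\chi_f(G)$. On the synthetic task of Ilin and Richtárik with $H=32$ ($\kappa=2$, $\mu=0.7193$, $q\approx0.873$), it lowers the certified asymptotic factor per epoch from $0.69$ to $0.50$.

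**Unequal agents.** So far, the weakest agent sets the pace of the whole team. A cover compensates each agent separately.

**Theorem 4 (Convergence with a weighted cover).** *Under Assumptions 1–3, the best-set and sampled-set rules satisfy*

$$
\boxed{\mathbb E\Delta(x^K)\le\Phi+\Bigl(1-\frac{\mu}{\chi_q}\Bigr)^K(\Delta_0-\Phi).}\tag{9}
$$

*The sampled-set rule makes $K\omega/\chi_q$ searches in expectation, where $\omega=\sum_b1/q_b$.*

*Proof.* The best set gains at least the $\lambda$-weighted average gain. By Lemma 1 and (3), the expected decrease from $x$ under either rule is therefore at least

$$
\sum_I\frac{\lambda_I}{\chi_q}\sum_{b\in I}q_b(D_b(x)-e_b)=\frac1{\chi_q}\sum_b(D_b(x)-e_b)\ge\frac\mu{\chi_q}(\Delta(x)-\Phi).
$$

Iterating proves (9). Agent $b$ is sampled with probability $1/(q_b\chi_q)$, which gives the count. ∎

For example, take a complete graph with one agent of quality $1/m$ and all others of quality $1/2$. Then $\chi_q=3m-2$, whereas $\kappa/q=\chi_f(G)/q=m^2$. If $\delta_b^*=0$ and $\delta_b^U=\delta$, the floor likewise drops from $m^2\delta/\mu$ to $(3m-2)\delta/\mu$. The proof applies to any cover, with its total weight in place of $\chi_q$.

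## 5 Limits of every protocol

We now allow the coordinator to use the agents and the verifier in any way. Fix $G$, $\mu\in(0,1)$, the constants $q_b,\delta_b^*,\delta_b^U$, and $\Delta_0>\Phi$.

An *instance* consists of a task, a start $x^0$, anchored corrected objectives and deterministic solvers $x\mapsto U_b(x)$. It is *admissible* if $\Delta(x^0)=\Delta_0$ and Assumptions 1–3 hold at **every** point of the domain.

A *$(K,M)$-protocol* is a randomized algorithm that makes at most $M$ calls of two kinds.

- An *evaluation* returns $F(x)$ or $\widehat f_b(u;x)$ at any arguments.
- A *search* returns $U_b(x)$ for any agent and any base.

Searches are grouped into at most $K$ rounds, and those of a round are chosen before any of them is answered. An agent may receive many bases in one round. Evaluations between rounds are fully adaptive, and the output $\widehat x$ can be any solution.

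A gap $\gamma$ is *forced after $K$ rounds* if, for every $M$ and $\eta>0$, there is a distribution of admissible instances on which every $(K,M)$-protocol has $\Delta(\widehat x)\ge\gamma$ with probability at least $1-\eta$. No such protocol can then guarantee an expected gap below $\gamma$.

### 5.1 Hidden keys

Our instances depend on $J$ independent uniform *secrets* in $\{1,\dots,A\}^n$. For each secret $s$, every block value contains a *key* in $\{0,\dots,A\}^n$. The *level* of a key is the length of its longest common prefix with $s$. The key $s[t]$ consists of the first $t$ symbols of $s$ followed by zeros, and $s[n]$ is the *full key*. All keys of $x^0$ are zero.

Such a family is *locked* if a fixed rule computes each answer from the call, the levels of its keys, and prefixes of the secrets whose lengths are determined by the call and these levels. We say that the call *discloses* those prefixes. Evaluations will disclose nothing. A run is *regular* if no key in a call or in the output has a level above the length of its secret disclosed before that key was chosen.

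**Lemma 5 (Keys cannot be guessed).** *On a locked family with $A\ge J(m+1)(M+1)/\eta$, a run with at most $M$ calls is regular with probability at least $1-\eta$.*

*Proof.* Fix the protocol's randomness. Consider a mock run in which each level is capped at the length disclosed when the key was chosen, extending the answering rule arbitrarily if needed. Capped levels depend only on disclosed symbols. Hence, given the past of the mock run, all other symbols are uniform.

Each key thus matches the first undisclosed symbol of its secret with probability at most $1/A$. There are at most $J(m+1)(M+1)$ keys. If none matches, capping changes no level, so the true run equals the mock run and is regular. ∎

We always take $A$ this large. Instances can be *added*: blocks become tuples, losses and corrected objectives are summed, and solvers act componentwise. The quantities $D_b$, $\Delta$ and $\widehat f_b^*$ add, and so do the error bounds in Assumption 1. Assumptions 2 and 3 are preserved, and a sum of locked families with independent secrets is locked.

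### 5.2 A task with hidden slots

In the next task, agents collect time slots that neighbors may not share, and each round uncovers one new slot. The difficulty is the error bound: an agent that has just made its best move has nothing left to gain. We therefore credit each slot twice, once when it is taken and once when a neighbor catches up with it.

Fix weights $w_b\ge0$ with sum $W$, and an integer $n>1/q$. Block $b$ consists of a key of level $h_b$, a set of *claims* $T_b\subseteq\{1,\dots,n\}$, and a *sponsor* $v_b\sim b$. It *holds* the slots

$$
S_b=\bigcup_{t\in T_b,\ t\le h_b}(t-1,t].
$$

Its credit and its cost are

$$
c_b=\bigl|S_b\cap(0,h_{v_b}]\bigr|+\bigl|S_b\cap(0,h_{v_b}+1/q_b]\bigr|,
$$

$$
P_b=\begin{cases}0&\text{if }\min\{h_b,\ h_{v_b}+1/q_b\}\ge n,\\ w_b(1-\mu)^{q_bc_b}&\text{otherwise.}\end{cases}
$$

An edge $\{b,v\}$ is a *conflict* if $S_b\cap S_v\ne\emptyset$. With $\nu(x)$ the number of conflicts, the *slot task* is

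$$
F(x)=\sum_bP_b+2W\nu(x).\tag{10}
$$

Splitting $P_b$ according to the value of $v_b$ writes $F$ as a sum of pairwise factors on the edges of $G$. Full keys without claims give $F^*=0$. The cost $P_b$ lies in $[0,w_b]$ and depends on other blocks only through $h_{v_b}$. It is nonincreasing in that level and constant once $h_{v_b}\ge h_b$. We write $o_b=\max_{v\sim b}h_v$.

**Lemma 6 (Properties of the slot task).**

*(a) If all levels are zero, then $F(x)=W$ and $D_b(x)=\mu w_b$, attained by a candidate with the full key.*

*(b) Assumption 3 holds at every point.*

*(c) With $\widehat f_b=f_b$, there are solvers that satisfy Assumption 2 everywhere and make the family locked. If all levels of a base are at most $t<n-1/q$, a search by agent $b$ discloses a prefix of length at most $t+1$, and at most $t$ if $w_b=0$.*

*Proof.* (a) No slots are held, so $P_b=w_b$. A change of block $b$ affects only $P_b$. Its credit can reach $1/q_b<n$ and no more, so its best cost is $(1-\mu)w_b$.

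(b) Suppose first that $\nu\ge1$. By dropping all its claims, block $b$ removes its conflicts, raises $P_b$ by at most $w_b$ and changes no other cost. Each conflict has two endpoints, so

$$
\sum_bD_b\ge4W\nu-W\ge2W\nu+W\ge F(x).
$$

Now let $\nu=0$. Define the *move* of block $b$ as follows: take the full key, choose a sponsor of level $o_b$, and claim the slots already held together with all slots above $o_b$. Neighbors hold nothing above $o_b$, so this creates no conflict. It also increases no cost. Let $P_b'$ be the cost of $b$ after its own move alone, and $P_b''$ its cost after the move of $v_b$ alone. Then

$$
\sum_bD_b\ge\sum_b\bigl[(P_b-P_b')+(P_b-P_b'')\bigr].
$$

It suffices to show that each bracket is at least $\mu P_b$. If $o_b+1/q_b\ge n$, then $P_b'=0$ and we are done. Otherwise, let

$$
\theta=q_b\bigl|S_b\cap(o_b,o_b+1/q_b]\bigr|\in[0,1].
$$

The move of $b$ fills the rest of this window and raises the second term of $c_b$ by at least $(1-\theta)/q_b$. The move of $v_b$ lifts $h_{v_b}\le o_b$ to $n$ and raises the first term by at least $\theta/q_b$. Neither move lowers either term. Since $(1-\mu)^a\le1-a\mu$ for $a\in[0,1]$, the bracket is at least $(1-\theta)\mu P_b+\theta\mu P_b=\mu P_b$.

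(c) Let $t=\max\{h_b,o_b\}$. If $t+1/q_b\ge n$, the solver discloses the whole secret and returns an exact block minimizer. Assume now that $t+1/q_b<n$.

For an integer $j\in[o_b,n]$, let $u^j$ have the key $s[j]$, the first neighbor of level $o_b$ as sponsor, and claims on all slots up to $j$ that no neighbor holds. This candidate is optimal among those of level at most $j$. Indeed, a candidate with a conflict saves at least $2W$ and loses at most $w_b$ by dropping the slots its neighbors hold. Passing from a candidate without conflicts to $u^j$ increases no term of (10).

For $j\ge o_b$, the costs of the other blocks do not depend on $j$, and all slots above $o_b$ are free. Hence

$$
F(x_{-b},u^j)=\varphi(j),\qquad \varphi(j)=C+C'(1-\mu)^{\min\{q_b(j-o_b),\,1\}},
$$

with constants $C,C'\ge0$. On the real interval $[o_b,\infty)$, the function $\varphi$ is convex, and it is constant from $o_b+1/q_b$ on. Thus $\varphi(t)\le F(x)$ and $\varphi(t+1/q_b)=\varphi(n)=F(x)-D_b$. By convexity,

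$$
\varphi(t+1)\le(1-q_b)\varphi(t)+q_b\varphi(t+1/q_b)\le F(x)-q_bD_b.
$$

The solver returns $u^{t+1}$. If $w_b=0$, then $\varphi$ is constant and the solver returns $u^t$ instead. These candidates are computed from the base, its levels and the stated prefix. ∎

**Lemma 7 (Correction errors can hide the whole floor).** *For every $n\ge2$, there is a locked family with pairwise factors that satisfies Assumptions 1–3 everywhere, and in which the start and the output of every regular run have gap exactly $\Phi$.*

*Proof.* Use the loss (10) with $w_b=e_b/\mu$ and with every $q_b$ in its definition replaced by $1$. By Lemma 6(a), a base with all levels zero has gap $\Phi$ and $D_b=e_b$.

At such a base, let the *decoy* $\tilde u_b$ have the zero key, the same sponsor and the complementary set of claims. Then $\tilde u_b\ne x_b$ and $f_b(\tilde u_b;x)=0$. Define

$$
\widehat f_b(u;x)=\begin{cases}0&u=x_b,\\-\delta_b^U&u=\tilde u_b,\\-\delta_b^U/q_b&\text{otherwise,}\end{cases}
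$$

and let the solver return the decoy. Assumption 2 holds with equality. The error at the proposal is $\delta_b^U$. At a true minimizer with the full key, it is $e_b-\delta_b^U/q_b=\delta_b^*$.

At all other bases, use exact scores and an exact solver that discloses the secret. Searches from level zero disclose nothing, so all keys of a regular run stay at level zero. ∎

### 5.3 Optimal rate and floor on every graph

**Theorem 8 (Lower bound for every dependency graph).** *For every $K\ge0$, the gap*

$$
\boxed{\Phi+(1-\mu)^{2K/\chi_q}(\Delta_0-\Phi)}\tag{11}
$$

*is forced after $K$ rounds, even by tasks with pairwise factors.*

*Proof.* Let $z$ attain (2), and take $n>K+1/q$. Use the slot task with $W=\Delta_0-\Phi$ and $w_b=Wz_b/(q_b\chi_q)$. By Lemma 6(c), each round of a regular run extends the disclosed prefix by at most one symbol. All levels of the output are therefore at most $K<n$.

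If the output has a conflict, its loss is at least $2W$. Otherwise, each of the first $K$ slots is held by an independent set, so $\sum_bz_b|S_b|\le K$. Since $c_b\le2|S_b|$, Jensen's inequality gives

$$
F(\widehat x)\ge W\sum_b\frac{z_b}{q_b\chi_q}(1-\mu)^{2q_b|S_b|}\ge W(1-\mu)^{2\sum_bz_b|S_b|/\chi_q}\ge W(1-\mu)^{2K/\chi_q}.
$$

Add the family of Lemma 7. The sum is admissible, and Lemma 5 completes the proof. ∎

**What this means.** The floor $\Phi$ is optimal, including its constant. For $\mu\le1/2$ we have $-2\log(1-\mu)<3\mu$. For $0<\varepsilon<\Delta_0-\Phi$, the least number $K_\varepsilon$ of rounds that guarantees expected gap $\Phi+\varepsilon$ therefore satisfies

$$
\frac{\chi_q}{3\mu}\log\frac{\Delta_0-\Phi}{\varepsilon}\le K_\varepsilon\le\Bigl\lceil\frac{\chi_q}{\mu}\log\frac{\Delta_0-\Phi}{\varepsilon}\Bigr\rceil .
$$

The constant $2$ in (11) cannot be reduced for all graphs. On a bipartite graph with exact search, $\chi_q=2$, and (8) decays like $(1-\mu)^K$.

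### 5.4 The exact minimax gap

When a clique certifies that the coloring is optimal, we can match Theorem 3 with no loss.

**Theorem 9 (Exact optimality of the best-color rule).** *Let $q_b=q$ for all $b$, and let $G$ have a proper $\kappa$-coloring and a clique of size $\kappa$. If $(\kappa-\mu)q\ge1$, then the gap $\Phi+r_K(\Delta_0-\Phi)$ is forced after $K$ rounds, for every $K\ge0$. Without this condition, the statement holds with $(1-\mu q/(\kappa-1))^K$ in place of $r_K$.*

*Proof.* We build a locked family with exact scores and initial gap $1$ whose regular runs end with gap at least $r_K$. Scaling it by $\Delta_0-\Phi$ and adding the family of Lemma 7 proves the claim by Lemma 5.

*The task.* Take $n\ge K+2$, and let each block be a key. Blocks outside the clique have no effect, and their solvers return the current key. Let $t\ge h$ be the two largest levels in the clique, counted with multiplicity. The loss is

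$$
\Psi(t,h)=\begin{cases}p_h+(1-q)^{t-h}(r_h-p_h)&t<n,\\ p_h&h<t=n,\\0&h=t=n.\end{cases}
$$

Its minimum is $0$, and $\Psi(0,0)=1$. For fixed $h$ and $h\le t<n$, put $a_t=\Psi(t,h)-r_t$. Then $a_h=0$, and $a_{t+1}=(1-q)a_t+q(p_h-p_t)$ for $t+1<n$. Since $p_k$ is nonincreasing,

$$
a_t\ge0,\qquad a_t\ge q(p_h-p_{t-1}).\tag{12}
$$

*The error bound.* If $h<t=n$, one block can reach loss zero. If $h=t=n$, there is nothing to prove.

Let $t<n$, and let $o$ be the largest level among the clique blocks other than $b$. Whatever key $b$ takes, the second largest level is at most $o$, so the loss is at least $p_o$. The full key attains $p_o$. One clique block has $o=h$, and the other $\kappa-1$ have $o=t$. By (5) and (12),

$$
\begin{aligned}
\sum_bD_b-\mu\Psi(t,h)&=(\kappa-\mu)\Psi(t,h)-(\kappa-1)p_t-p_h\\
&=(\kappa-\mu)a_t-(p_h-p_{t-1})\\
&\ge a_t/q-(p_h-p_{t-1})\ge0 .
\end{aligned}
$$

*The solvers.* If $t=n$, a clique block returns the full key, which is a block minimizer. Otherwise it returns $s[t+1]$, and the new loss is at most $(1-q)\Psi(t,o)+qp_o$. Here $o\in\{h,t\}$, and $\Psi(t,t)=r_t\le\Psi(t,h)$ by (12). The gain is thus at least $q(\Psi(t,h)-p_o)=qD_b$.

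A regular run has $t\le K$ at its output, so its loss is at least $r_t\ge r_K$.

For the last statement, use $r_k=(1-\mu q/(\kappa-1))^k$ and $p_k=(1-\mu/(\kappa-1))r_k$ in the same construction. These sequences are nonnegative and nonincreasing, with $p_k\le r_k$ and $r_{k+1}=(1-q)r_k+qp_k$. Only the error bound for $t<n$ needs a new argument. Since $r_t\le\Psi(t,h)$, we have $\sum_bD_b\ge(\kappa-1)(\Psi(t,h)-p_t)\ge\mu\Psi(t,h)$. ∎

## 6 Learning from rejected proposals

The correction of Lemma 7 repeats its mistakes forever. A correction that is repaired after each mistake does better. Call an epoch *misled* if some proposal is worse than its score promised, that is, $f_b(U_b;x)>\widehat f_b(U_b;x)$. The next result places no bound on the size of these errors.

**Theorem 10 (Finitely many mistakes leave no proposal floor).** *Suppose that Assumptions 2 and 3 hold, that $\widehat f_b^*\le-D_b(x)+\delta_b^*$ at every reached base, and that almost surely at most $N$ epochs are misled. Let $\alpha=\mu/\chi_q$ and $\Phi^*=\mu^{-1}\sum_b\delta_b^*$. Then $\alpha<q$, and the best-set rule satisfies*

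$$
\mathbb E(\Delta(x^K)-\Phi^*)_+\le(1-\alpha/q)^{-N}(1-\alpha)^K(\Delta_0-\Phi^*)_+ .\tag{13}
$$

*Proof.* The inequality $\alpha<q$ follows from $\chi_q>1/q$. Let $Y_k=(\Delta(x^k)-\Phi^*)_+$, which is nonincreasing. Condition on the history before the searches of epoch $k$, and suppose that $Y_k>0$. Then

$$
\sum_I\lambda_I\sum_{b\in I}q_b|\widehat f_b^*|=\sum_b|\widehat f_b^*|\ge\mu Y_k .
$$

Hence we can fix a set $I$ with $\lambda_I>0$ and a number $c\in(0,1]$ such that $c\sum_{b\in I}q_b|\widehat f_b^*|=\alpha Y_k$. Put $Z=-c\sum_{b\in I}\widehat f_b(U_b;x^k)$. Then

$$
0\le Z\le(\alpha/q)Y_k,\qquad \mathbb E[Z\mid\mathcal H]\ge\alpha Y_k .
$$

If the epoch is not misled, the accepted gain is at least $\sum_{b\in I}g_b\ge Z$, so $Y_{k+1}\le Y_k-Z$. If it is misled, then $(1-\alpha/q)Y_{k+1}\le(1-\alpha/q)Y_k\le Y_k-Z$.

Let $N_k$ count the misled epochs before epoch $k$, and put $V_k=(1-\alpha/q)^{N_k}Y_k$. The two cases give $\mathbb E[V_{k+1}\mid\mathcal H]\le(1-\alpha)V_k$, which also holds when $Y_k=0$. Iterate and use $N_K\le N$. ∎

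If $\alpha\le q/2$, then $K\ge2N/q+(\chi_q/\mu)\log(\Delta_0/\varepsilon)$ epochs give expected gap at most $\Phi^*+\varepsilon$. In the following two cases $\widehat f_b\le f_b$, so $\Phi^*=0$.

**Reported conflicts.** Let $F$ consist of a known part and $N$ hidden nonnegative factors. Suppose that the verifier names every hidden factor that is positive at a base or a proposal, and that the correction includes all named factors. Unnamed factors vanish at the base, so $\widehat f_b\le f_b$. Every misled epoch names a new factor.

This is the correction used in the routing experiments of Ilin and Richtárik (2026), with $N=27$ robot pairs on one map. On their triangle, the best-set rule is the best-color rule. Under Assumptions 2 and 3, that protocol therefore converges linearly with no floor, although (1) assigns it a positive one.

**Linear features.** Let $F$ equal a known function plus $\langle\vartheta,\phi(x)\rangle$, with known features $\phi$ and unknown $\vartheta\in\mathbb R^d$. Score a candidate exactly if its feature change lies in the span of the feature changes already verified. Otherwise give it the score $-\bar\Delta$, for a known $\bar\Delta\ge\Delta_0$. Then $\widehat f_b\le f_b$, and each misled epoch enlarges the span, so $N\le d$. Unlike Theorem A.5 of Ilin and Richtárik, this needs no calibration probes and no excitation condition. It does need Assumption 2 for these optimistic scores.

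## 7 Private work and synchronization

Ilin and Richtárik ask whether their corrections admit acceleration as in ProxSkip. The natural analogue would reduce the number of rounds from order $1/\mu$ to order $1/\sqrt\mu$. To cover every use of private work, we allow *complete searches*, which return the entire function $F(x_{-b},\cdot)$. From this answer, the coordinator can simulate any number of local steps with any control variate built from its past observations.

**Theorem 11 (Rounds and total work).**

*(a) With exact corrections and complete searches, the gap $(1-\mu)^{2K/\chi_f(G)}\Delta_0$ is forced after $K$ rounds.*

*(b) For every $M$ and $\eta>0$, there is a distribution of admissible instances on which every protocol with at most $M$ ordinary calls satisfies*

$$
\Delta(\widehat x)\ge\Phi+(1-\mu)^{2Q/\omega}(\Delta_0-\Phi)
$$

*with probability at least $1-\eta$. Here $Q$ is the number of searches it makes, in any number of rounds.*

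*Proof.* (a) Use the slot task of Theorem 8 with all $q_b=1$ and $\Phi=0$, so that $\chi_q=\chi_f(G)$. The cost and the conflicts of block $b$ depend on its level only through $\min\{h_b,o_b+1\}$. The other costs depend on it only through $\min\{h_b,o_b\}$. Thus $F(x_{-b},\cdot)$ is determined by the base, its levels and the first $\min\{o_b+1,n\}$ symbols of the secret. The family stays locked, and each round still discloses at most one new symbol. The proof of Theorem 8 applies.

(b) Take $n>M+1/q$, and add $m$ independent slot tasks to the family of Lemma 7. In task $b$, give block $b$ the weight $(\Delta_0-\Phi)/(q_b\omega)$ and all other blocks weight zero. By Lemma 6(c), in a regular run only searches by agent $b$ extend the disclosed prefix of this task, each by at most one symbol. If agent $b$ makes $Q_b$ searches, its block in task $b$ has level at most $Q_b$ and credit at most $2Q_b$. By Jensen's inequality,

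$$
\frac{\Delta(\widehat x)-\Phi}{\Delta_0-\Phi}\ge\sum_b\frac{(1-\mu)^{2q_bQ_b}}{q_b\omega}\ge(1-\mu)^{2Q/\omega}.
$$

Lemma 5 completes the proof. ∎

For $\mu\le1/2$, part (a) shows that $\Omega(\chi_f(G)\mu^{-1}\log(\Delta_0/\varepsilon))$ rounds are necessary even when private work is free.

By Theorem 4, the sampled-set rule reaches expected gap $\Phi+\varepsilon$ with about $(\omega/\mu)\log((\Delta_0-\Phi)/\varepsilon)$ searches. The corresponding coefficient from (1) is $m\kappa/(\mu q)$, at least $\kappa$ times larger. By part (b) and Theorem 8, the sampled-set rule is optimal in rounds and in total work at once, up to constant factors, for $\mu\le1/2$.

## 8 Conclusions and limitations

Under the three assumptions of verified collaboration, the optimal error floor is $\mu^{-1}\sum_b(\delta_b^*+\delta_b^U/q_b)$, and for $\mu\le1/2$ the optimal rate is of order $\mu/\chi_q$. The best-color rule is faster than its original analysis showed, and in the setting of Theorem 9 no protocol has a better worst-case guarantee. Gains beyond these limits need further structure, such as a correction that makes only finitely many mistakes.

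**Limitations.** For general graphs, the upper and lower rates differ by a factor $2+O(\mu)$, and (11) weakens as $\mu$ approaches $1$. Exact optimality is proved only for equal agents with $(\kappa-\mu)q\ge1$, and it uses a factor on a whole clique. The lower bounds treat agents and the verifier as oracles. Their block domains grow with the call budget, so they do not cover tasks small enough to enumerate. An optimal cover can be expensive to compute. We report no experiments and do not test Assumption 2 for language-model agents.
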